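# Finite Axiomatizations for Horn-Definable Unimodal Logics via Tree Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every finite set of universal Horn conditions on one accessibility relation, with equality allowed, determines a finitely axiomatizable modal logic, both classically and in Simpson's intuitionistic semantics. The axioms use a single propositional atom and can be computed from the conditions. For path conditions on one relation, the set need not be finite. Hence the nested sequent system whose propagation rules are given by an arbitrary converse-closed set of productions over {◇, ◆} derives a finitely axiomatizable logic, and finitely many of the productions already give the same rules. In general neither finiteness nor the restriction to one relation can be dropped. Infinite Horn theories determine continuum many logics, and with two relations it is undecidable whether the logic of a finite Horn theory is finitely axiomatizable.

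**Keywords:** Finite axiomatizability · Horn clause · Intuitionistic modal logic · Nested sequent · Propagation rule · Well-quasi-order

## 1 Introduction

Simpson's account of intuitionistic modal logic [17] reads □ and ◇ as quantifiers over an accessibility relation, about which one reasons intuitionistically. With no conditions on the relation, this yields the logic IK [1, 16]. A set T of frame conditions yields an extension IK(T), the counterpart of the classical logic K(T) of the frames satisfying T.

These logics are well supplied with calculi. Simpson gave labelled systems for geometric theories, and Straßburger [18] gave nested systems for the modal cube. Lyon [11], addressing a question of Marin and Straßburger [13], obtained nested systems for all *Horn-Scott-Lemmon axioms* (HSLs)

(◇ⁿ□A ⊃ □ᵏA) ∧ (◇ᵏA ⊃ □ⁿ◇A),

whose frame conditions are wRⁿu ∧ wRᵏv ⊃ uRv. His propagation rules are driven by a formal grammar. He points out that other productions, such as ◇ → ◇◆, lead to logics outside the HSL class.

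What is missing is an axiomatization of such logics. Simpson axiomatized the HSL conditions and seriality [17, Thm. 6.2.1], and arbitrary path conditions have been axiomatized with the help of converse modalities [12]. In the basic language, however, a Horn condition usually has no corresponding axiom, since its premises may contain cycles or refer to inaccessible worlds.

This difficulty is also present classically. Hodkinson [4] axiomatized the logic of every elementary class, in general by infinitely many axioms. Very simple conditions can make infinitely many unavoidable [5], and Kikot [8] determined when this happens for a family of ∀∃ conditions. For finite universal Horn theories of one relation, decidability and complexity are settled [3, 14]. We know of no general result on their finite axiomatizability, even over K.

In this paper we show that all of these logics are finitely axiomatizable. The logic of a Horn theory depends only on its *tree clauses*, the Horn consequences whose premises form a tree, and each tree clause is expressed by an axiom. Our main combinatorial result is that the tree clauses of a finite theory follow from finitely many of them.

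Several ingredients are borrowed. Unravelling a model and then closing it under Horn clauses is a technique of Gabbay and Shehtman [2], and lifting a tree along the intuitionistic order is from [17, Ch. 8]. Tree-shaped Horn conditions appear in [9]. Sorting Horn theories by their effect on paths and trees is in the spirit of [3, 14]. One case of our proof uses Kruskal's theorem to stretch edges into paths, as do Piazza [15] and, with depths counted modulo a period, Jiewertz [7]. The latter also finds finite bases for families of conditions Rⁿ ⊆ Rᵐ with m < n, which are universal Horn when m ≤ 1.

There are three contributions. First, for every finite universal Horn theory T of one relation, we compute a finite axiomatization of IK(T) and K(T). Second, we prove finite axiomatizability for every set of path conditions on one relation, however large, and so for the nested systems of all converse-closed grammars over {◇, ◆}. Third, we show that finite axiomatizability can fail for infinite Horn theories, and that it is an undecidable property of finite Horn theories of two relations.

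Sect. 2 defines the logics, Sect. 3 introduces tree clauses, and Sect. 4 turns them into axioms. The main theorems are proved in Sect. 5 and applied to nested systems in Sect. 6. Sect. 7 contains the negative results.

## 2 Logical Preliminaries

Formulae are built from atoms and ⊥ with ∧, ∨, ⊃, ◇ and □. We put ¬A := A ⊃ ⊥ and ⊤ := ¬⊥. Until Sect. 7 there is one accessibility relation.

**Definition 1 (Bi-relational Model [16]).** A *bi-relational model* (W, ≤, R, V) has a preorder ≤, a valuation V that is monotone along ≤, and a relation R such that:

- (F1) if wRv and v ≤ v′, then w′Rv′ for some w′ ≥ w;
- (F2) if wRv and w ≤ w′, then w′Rv′ for some v′ ≥ v.

The propositional connectives are read intuitionistically. The formula ◇A holds at w iff A holds at some R-successor of w. The formula □A holds at w iff A holds at all R-successors of all w′ ≥ w.

IK is the set of formulae true in all such models. A *logic* is a superset of IK closed under substitution, modus ponens and necessitation. We write IK ⊕ X for the least logic containing X, and K ⊕ X for its classical analogue. *Finitely axiomatizable* means of this form with X finite.

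We use the *canonical model* of a consistent logic Λ [1; 17, Ch. 3]. Its worlds are the prime Λ-theories, ordered by inclusion, and

xRy iff {A | □A ∈ x} ⊆ y and {◇A | A ∈ y} ⊆ x.

It is a bi-relational model in which A holds at x iff A ∈ x. The formulae holding at all of its worlds are exactly those of Λ.

**Definition 2 (Graph, Horn Theory).** A *graph* is a non-empty set with binary relations R and ≈. A *homomorphism* preserves both. A *Horn clause* is the universal closure of β ⊃ η, where the *body* β is a finite, possibly empty, conjunction of atoms xRy and x ≈ y, and the *head* η is an atom or ⊥. The clause is *definite* if η is an atom.

A *Horn theory* T is a set of Horn clauses. It tacitly includes the clauses saying that ≈ is an equivalence relation and a congruence for R. Its definite part is T⁺.

Thus ≈ plays the role of equality. A *frame* is a graph in which ≈ is the identity. A model of T satisfies the same clauses as its quotient by ≈, which is a frame. We write K(T) for the classical modal logic of the frames satisfying T.

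**Definition 3 (Kripke T-model, cf. [17, Ch. 5]).** A *Kripke T-model* consists of a preordered set of *stages* and, for each stage s, a graph G_s satisfying T with a valuation that is constant on ≈-classes. Vertices, relations and valuations increase along the preorder.

Formulae are evaluated in the bi-relational model of pairs (s, x) with x ∈ G_s. Here (s, x) ≤ (s′, x) when s ≤ s′, and (s, x)R(s, y) when xRy in G_s. We write IK(T) for the set of formulae true in all Kripke T-models.

Truth is persistent and invariant under ≈, so IK(T) is closed under substitution and is a logic. For equality-free T it is Simpson's logic of T. One-stage models show that IK(T) ⊆ K(T).

## 3 Tree Theoretic Preliminaries

A *tree* is a frame whose edges lead from parents to children, with every node at a finite distance from the root. This distance is the node's *level*. In a finite tree, the *height* of a node is the length of a longest path starting at it, and a *branch* is a path from the root to a leaf. We write P_h for the path 0 → 1 → ⋯ → h.

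**Definition 4 (Closure).** The *closure* cl_T(G) is the least graph on the vertices of G that contains the atoms of G and satisfies T⁺.

**Definition 5 (Tree Clause, Basis).** A *tree clause* (τ, η) is a Horn clause whose variables are the nodes of a finite tree τ, whose body lists the edges of τ, and whose head is η. We write Tr(T) for the set of tree clauses entailed by T. A *basis* of T is a subset of Tr(T) that entails all of Tr(T).

If η is uRv or u ≈ v, the last common ancestor w of u and v is the *meet* of the clause. The clause has *legs* (n, k) if u and v are at distances n and k from w. It is *trivial* if η already holds in τ.

**Lemma 1.**

1. *A homomorphism from G to a model of T⁺ is also a homomorphism from cl_T(G).*
2. *Any finitely many atoms in the closure of a tree lie in the closure of a finite subtree with the same root.*
3. *Let τ be a finite tree. If cl_T(τ) does not satisfy T, then (τ, ⊥) ∈ Tr(T). Otherwise, (τ, η) ∈ Tr(T) iff η is an atom of cl_T(τ).*

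*Proof.* Each atom of a closure has a finite derivation, and (1) and (2) follow by induction on it. Item (3) follows from (1), using cl_T(τ) itself as a countermodel for the "only if" direction. ∎

**Example 1.** The production ◇ → ◇◆ suggests the theory T = {xRz ∧ yRz ⊃ xRy}. In a tree, T makes each non-leaf reflexive, and then makes R symmetric and transitive on the non-leaves. The closure therefore adds exactly the edges between non-leaves. The same edges are produced by the two tree clauses

xRy ⊃ xRx and wRu ∧ uRu′ ∧ wRv ∧ vRv′ ⊃ uRv,

so these form a basis. They do not entail T, as the frame x → z ← y shows.

## 4 Axiom Systems

For a node x of a finite tree, its *guard* γ(x) is the conjunction of the formulae ◇γ(y) over the children y of x. The guard of a leaf is ⊤. A guard γ(x) holds at a world exactly when the subtree at x has a homomorphism into the model sending x to that world.

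For a path π = x₀, …, x_r in the tree, put

⟨π⟩A := γ(x₀) ∧ ◇(γ(x₁) ∧ ⋯ ◇(γ(x_r) ∧ A)⋯),

[π]A := γ(x₀) ⊃ □(γ(x₁) ⊃ ⋯ □(γ(x_r) ⊃ A)⋯).

**Definition 6 (Tree Axiom).** Let ρ be the path from the root of τ to the meet. Let μ and ν be the paths from the meet to u and to v. We define:

- Ax(τ, uRv) := [ρ]( (⟨μ⟩□p ⊃ [ν]p) ∧ (⟨ν⟩p ⊃ [μ]◇p) );
- Ax(τ, u ≈ v) := [ρ]( (⟨μ⟩p ⊃ [ν]p) ∧ (⟨ν⟩p ⊃ [μ]p) );
- Ax(τ, ⊥) := ¬γ(root).

Without the guards and the prefix [ρ], the first of these is an HSL. Over K, the first two are interderivable with the Sahlqvist formulae ¬⟨ρ⟩(⟨μ⟩□p ∧ ⟨ν⟩¬p) and ¬⟨ρ⟩(⟨μ⟩p ∧ ⟨ν⟩¬p), respectively.

**Theorem 1 (Soundness and Completeness).** *If S is a basis of a Horn theory T, then IK(T) = IK ⊕ Ax(S) and K(T) = K ⊕ Ax(S).*

*Proof. Soundness.* Suppose that (τ, uRv) ∈ Tr(T) and that its axiom fails in a Kripke T-model. Unfolding the implications and boxes and using persistence, we find a single stage s with walks in G_s that match ρ, μ and ν and satisfy their guards. Let the last two end in a and b. Then either □p holds at a and p fails at b, or p holds at b and ◇p fails at a.

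The guards extend these walks to a homomorphism τ → G_s. Since G_s satisfies T, we get aRb, a contradiction. For the head u ≈ v, the same argument gives a ≈ b with p true at only one of them. For the head ⊥, no homomorphism τ → G_s exists.

*Completeness.* We may assume that Λ := IK ⊕ Ax(S) is consistent. Let M be its canonical model, with frame F = (W, R).

We first check that F satisfies each (τ, η) ∈ S. Let f : τ → F be a homomorphism. Every guard γ(x) holds at f(x), which rules out η = ⊥. Also, every instance of the formula following [ρ] holds at the image of the meet. If η is uRv, the first conjunct shows that □A ∈ f(u) implies A ∈ f(v), and the second that A ∈ f(v) implies ◇A ∈ f(u). Hence f(u)Rf(v). If η is u ≈ v, the two conjuncts give f(u) = f(v). So F satisfies S, and hence all of Tr(T).

Call a homomorphism f from a possibly infinite tree τ to F *open* if, for each node x, every R-successor of f(x) is the image of a child of x. Any homomorphism from a tree extends to an open one, by repeatedly adding children.

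We build a Kripke model whose stages are the pairs (τ, f) with f open. To obtain a set, we use trees of size at most |W| + ℵ₀ with nodes from a fixed set of larger cardinality. Put (τ, f) ≤ (τ′, f′) if τ is a subtree of τ′ with the same root and f(x) ≤ f′(x) for all x ∈ τ. The graph at (τ, f) is cl_T(τ), and x receives the valuation of f(x). Since F satisfies Tr(T), Lemma 1 shows that cl_T(τ) satisfies T and that f is a homomorphism from it to F. So this is a Kripke T-model. It has the following lifting property.

(L) If f(x) ≤ a, there is a stage (τ′, f′) ≥ (τ, f) with f′(x) = a.

To see this, set f′(x) := a. Define f′ on the ancestors of x by (F1), and then on all other nodes, from parents to children, by (F2). Finally, extend f′ to an open map.

By induction on A, the formula A holds at ((τ, f), x) iff it holds at f(x) in M. For ◇ we use that f is an open homomorphism. For ⊃ and □, a counterexample in the Kripke model is mapped to one in M, and a counterexample in M is lifted by (L) and openness.

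Every world of M is the image of the root at some stage. Hence IK(T) ⊆ Λ. Classically, the same argument needs only a single stage, where f induces a bounded morphism from cl_T(τ)/≈ to the canonical frame. ∎

**Corollary 1.** *Let T and T′ be Horn theories.*

1. *IK(T) ⊆ IK(T′) iff K(T) ⊆ K(T′) iff Tr(T) ⊆ Tr(T′).*
2. *IK(T) is finitely axiomatizable iff K(T) is, iff T has a finite basis.*

*Proof.* A frame that refutes a tree clause c under a homomorphism f also refutes Ax(c). For an atomic head, make p false at f(v) alone; for ⊥ this is immediate. Together with soundness, this gives

Ax(c) ∈ IK(T) iff Ax(c) ∈ K(T) iff c ∈ Tr(T).

Now (1) follows from Theorem 1 with the basis Tr(T).

For (2), a finite basis gives finite axiomatizations by Theorem 1. Conversely, if either logic is finitely axiomatizable, it is axiomatized by Ax(S) for some finite S ⊆ Tr(T). As S is a basis of itself, Theorem 1 and (1) give Tr(S) = Tr(T). ∎

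**Remark 1.** Theorem 1 remains true if seriality is required of all graphs and ◇⊤ is added to the axioms. The canonical frame is then serial, and so is the domain of every open map. The finite axiomatizations obtained below thus extend to seriality.

## 5 Finite Bases

We begin with a way of comparing tree clauses. It allows a homomorphism to use certain edges that are supplied by one fixed clause.

**Definition 7 (Scaffold).** A *scaffold* Γ assigns a frame Γ(τ) to each finite tree τ, and is of one of three kinds. In the last two, a node is *tall* if its height is at least H.

- The *trivial* scaffold has Γ(τ) = τ.
- A *stretching* scaffold is given by a clause c₀ = (P_H, aR(a+1+d)) with d ≥ 1. It adds xRy to τ whenever x has level at least H, and y is a tall descendant of x at distance 1 + rd for some r ≥ 0.
- A *merging* scaffold is given by a clause c₀ = (σ, u₀Rv₀) with legs (n, n+1), where n ≥ 1. Let j be the level of its meet and H the height of σ. The subtrees of τ rooted at level j are called *columns*. The scaffold adds xRy whenever x and y are tall nodes of one column, x has level at least j + n, and y is on the level after x.

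**Lemma 2.** *If Γ is given by c₀, then Γ(τ) is contained in the closure of τ under c₀.*

*Proof. Stretching.* We use induction on r, the case r = 0 being a tree edge. For r > 0, let y′ be the ancestor of y at distance d. By induction, xRy′ is in the closure, so the closure has a walk of length 1 + d from x to y. This walk can be extended by H steps in either direction, so c₀ yields xRy.

*Merging.* We use induction on the level ℓ of x. Choose branches B and C through x and y that continue for at least H further steps. They agree up to level j.

If ℓ = j + n, map σ into τ preserving levels. Take the child of the meet that leads to u₀, send its subtree to B, and send everything else to C.

If ℓ > j + n, the induction hypothesis gives an edge to x from the node of C at level ℓ − 1. Map σ with all levels increased by ℓ − j − n, sending the subtree at u₀ to B and everything else to C.

In both cases we have a homomorphism into the closure with u₀ ↦ x and v₀ ↦ y. ∎

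**Definition 8 (Domination, Covered Theory).** A definite tree clause (σ, η) *Γ-dominates* (τ, η′) if some homomorphism σ → Γ(τ) takes η to η′. For the trivial scaffold we just say *dominates*.

A definite theory T is *covered* if there are a scaffold Γ, trivial or given by some c₀ ∈ Tr(T), and a finite S ⊆ Tr(T), such that every member of Tr(T) is Γ-dominated by a member of S.

By Lemma 2, the set S together with c₀, if present, is then a finite basis. We always include (P₁, 0R1) and (P₀, 0 ≈ 0) in S. They dominate all trivial clauses.

**Definition 9 (Narrow Clause).** A tree clause with head uRv or u ≈ v is *N-narrow* if its tree has a node o such that every proper ancestor of o has exactly one child, and both u and v are reachable from o in at most N steps.

**Lemma 3.** *For fixed N, every set X of N-narrow clauses has a finite subset S such that each member of X is dominated by a member of S.*

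*Proof.* The *shape* of a clause is the subtree spanned by o, u and v, together with the head. There are finitely many shapes. The *vector* of the clause lists the level of o and the heights, in the whole tree, of the nodes of its shape.

Suppose two clauses have the same shape and the first vector is coordinatewise at most the second. Map the first shape onto the second, and map the ancestors of o to the ancestors of its image. Every other node lies at some distance r below a nearest node y of the shape. Send it r steps along a fixed longest path from the image of y. This is a homomorphism, so the first clause dominates the second.

By Dickson's lemma, each shape has finitely many minimal vectors. ∎

Consequently, T is covered as soon as, for a fixed N and a scaffold Γ as in Definition 8, every non-trivial member of Tr(T) is Γ-dominated by an N-narrow member of Tr(T).

For the next three lemmata, let T be definite. View ℤ as the frame with edges i → i + 1. Its closure is invariant under translation. Put

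Δ := {δ | 0Rδ holds in cl_T(ℤ)}.

Then 1 ∈ Δ. Since derivations are finite, each δ ∈ Δ gives a clause (P_H, aR(a+δ)) ∈ Tr(T), for suitable H and a.

If 0 ≈ δ holds in cl_T(ℤ) with δ > 0, then 1 + δ ∈ Δ. Hence ≈ is the identity in cl_T(ℤ) unless Δ contains a number greater than 1.

**Lemma 4.** *If Δ contains a number 1 + d with d ≥ 1, then T is covered.*

*Proof.* Let Γ be the stretching scaffold of a clause (P_H, aR(a+1+d)) ∈ Tr(T). If no finite S works, we can choose an infinite sequence in Tr(T) in which no clause Γ-dominates a later one. Passing to a subsequence, we may assume that all heads have the same relation symbol. Write u and v for the head variables of each clause.

Define the *type* of a non-tall node recursively. It records whether the node is u, whether it is v, and the set of types of its children. There are finitely many types.

Let τ° be the subtree of τ consisting of the root and the tall nodes. Label each x ∈ τ° with:

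- its level modulo d;
- the minimum of its level and H + 1;
- whether x = u and whether x = v;
- the set of types of its non-tall children.

There are finitely many labels. By Kruskal's theorem [10], the sequence contains an earlier tree σ and a later tree τ with a label-preserving map f : σ° → τ° that preserves proper descendants.

Consider an edge x → y of σ°. If x has level less than H, the labels force f(y) to be a child of f(x). Otherwise f(x) has level at least H. The node f(y) is not the root, so it is tall, and its distance from f(x) is positive and congruent to 1 modulo d. In both cases f(x)Rf(y) holds in Γ(τ).

Extend f to the remaining nodes by matching types. The result is a homomorphism σ → Γ(τ) preserving u and v, contrary to the choice of the sequence. ∎

**Lemma 5.** *If max Δ = 1 and Δ ≠ {1}, then T is covered.*

*Proof.* Let (τ, η) ∈ Tr(T) have legs (n, k). For any α ∈ Δ, we can map τ into cl_T(ℤ) so that the edges between the meet and u have displacement α and all other edges have displacement 1. Hence k − nα ∈ Δ if η is uRv, and k − nα = 0 if η is u ≈ v.

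It follows that n, k ≤ 1. For an equality head, taking α = 1 and then some α ≤ 0 gives n = k = 0. For the head uRv, any α ≤ 0 gives k ≤ 1, and a negative α gives n ≤ 1. If Δ has no negative member, then α = 1 gives n ≤ k.

Fix α ≤ 0 in Δ and a clause (P_H, aR(a+α)) ∈ Tr(T). The closure of a path of length H then contains a closed walk of positive length.

If the meet has level at most H, then (τ, η) is already (H+1)-narrow. Otherwise, let o be the ancestor of the meet at distance H. Let τ′ consist of the path from the root to o and the subtree at o. In cl_T(τ′), an infinite walk starts at o, and hence at each ancestor of o.

Send the deleted subtrees along these walks. This gives a homomorphism τ → cl_T(τ′) that fixes τ′. Therefore (τ′, η) ∈ Tr(T). This clause is (H+1)-narrow and dominates (τ, η). ∎

The last case is the only one in which the size of T matters. The *fork* Y is the tree consisting of two infinite paths that share only the root.

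**Lemma 6.** *If Δ = {1}, and T is finite or fails in Y, then T is covered.*

*Proof.* Here ℤ satisfies T. So for every tree τ, the level function is a homomorphism cl_T(τ) → ℤ. A non-trivial member of Tr(T) thus has legs (n, n+1) if its head is uRv, and legs (n, n) if its head is u ≈ v, with n ≥ 1 in both cases. If there is no such member, we are done.

A non-trivial clause with head u ≈ v yields a non-trivial clause with head uRv′ and the same meet, where v′ is a new child of v. We can therefore choose a non-trivial c₀ ∈ Tr(T) with an R-head whose meet has the least level j among all non-trivial members of Tr(T). Let Γ be its merging scaffold, with parameter H. By the minimality of j:

(C) Every atom of cl_T(τ) between nodes of level at least j stays within one column.

If T fails in Y, then some non-trivial member of Tr(T) has a subtree of Y as its body. Its meet has two children, so it is the root of Y, and j = 0. Thus j = 0 or T is finite. Put b := 0 if j = 0. Otherwise, let b bound the number of variables in a clause of T, including the tacit clauses.

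Let (τ, η) ∈ Tr(T) be non-trivial, with head variables u and v, and let ℓ be the level of u. If ℓ ≤ 2H + b, the clause is (2H+b+2)-narrow. Otherwise put m := ℓ − H − 1, so that m ≥ H + b. We construct a narrow member of Tr(T) that Γ-dominates (τ, η).

*Construction.* Let B be a longest branch through the column of u and v. Let u* and v* be the ancestors of u and v at level m + 1. Both are tall. Call the nodes in the subtrees at u* and v* *special*.

Form τ′ from a fresh copy B′ of B by attaching these two subtrees (one, if u* = v*) under the node o of B′ at level m. Then (τ′, η) is (H+2)-narrow.

The node of B at level m is tall, so Γ(τ) has edges from it to u* and v*. Hence the map that sends B′ to B and fixes the special nodes is a homomorphism τ′ → Γ(τ). It remains to show that η holds in cl_T(τ′).

Define a partial map π from τ to τ′. It fixes the special nodes, and it sends any other node to the node of B′ at the same level, if there is one. By the choice of B, it is defined on the whole column of u and v. Where it is defined, it preserves the edges of τ. If j = 0, then π is a total homomorphism and Lemma 1 finishes the proof. For j > 0 it suffices to prove the following claim.

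*Claim.* If an atom of cl_T(τ) has both of its nodes in the domain of π, then its image is an atom of cl_T(τ′).

We use induction on the derivation of the atom. The claim holds for atoms of τ. It also holds if neither node is special, since both images then lie on B′ at the appropriate levels. So suppose that one node is special, and that the atom was obtained from a clause of T by an assignment f. Regard the variables of this clause as connected by the atoms of its body.

Composing f with the level function satisfies the body in ℤ. If the head variables lay in different components, translating one component would falsify the clause in ℤ. Hence they lie in one component D.

The set f(D) has at most b nodes, is connected in cl_T(τ), and contains a special node. All of its levels are therefore at least m + 1 − b ≥ j. By (C), it lies in the column of u and v, where π is defined. By the induction hypothesis, π ∘ f satisfies the body atoms on D in cl_T(τ′).

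Every other component can be satisfied in ℤ within at most b consecutive levels. It can therefore be satisfied on B′. Combining these assignments, we apply the same clause in cl_T(τ′) and obtain the image of the atom. ∎

For a string s over {◇, ◆}, an *s-walk* follows an edge forwards for each ◇ and backwards for each ◆. The *path condition* ψ_s is the Horn clause saying that xRy holds whenever there is an s-walk from x to y.

**Theorem 2 (Finite Axiomatizability).** *Let T be a Horn theory of one relation. Then T has a finite basis, and so IK(T) and K(T) are axiomatized by a single formula in one atom, in each of the following cases:*

1. *T is finite;*
2. *T fails in the fork Y;*
3. *T is a set of path conditions.*

*Proof.* We treat (1) and (2) together.

Suppose first that some (τ, ⊥) is in Tr(T), and choose τ of least height h. Since τ maps to P_h, we have (P_h, ⊥) ∈ Tr(T). This clause entails every tree clause whose tree has height at least h. The other members of Tr(T) are definite and h-narrow, so Lemma 3 gives a finite basis.

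Otherwise, Lemma 1 shows that the closure of every tree satisfies T and that Tr(T) = Tr(T⁺). If T fails in Y, then Y differs from its closure, so T⁺ fails in Y. By Lemmas 4–6, T⁺ is covered, and so T has a finite basis.

For (3), we may assume by (2) that Y satisfies T. We show that every tree then satisfies T, so that the empty set is a basis.

Let ψ_s ∈ T and take an s-walk from x to y in a tree. Split the walk at a point of least level e. Copy the first part onto one ray of Y and the second part onto the other, subtracting e from all levels. This gives an s-walk in Y, so there is an edge from its start to its end. That is possible only if it starts at the root and ends at level 1.

Thus x has level e and y has level e + 1. Since the original walk has no level smaller than e, it stays in the subtree at x. Hence y is a child of x.

In all cases, Theorem 1 applies, and we take the conjunction of the axioms. ∎

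This proof uses well-quasi-orders and does not by itself produce the axioms. They can nevertheless be found by a search, because a successful outcome can be recognized.

**Theorem 3 (Effectiveness).** *A finite basis, and hence a finite axiomatization of IK(T) and K(T), can be computed from any finite Horn theory T of one relation.*

*Proof.* By Lemma 1, membership in Tr(T) and in Tr(T⁺) is decidable. Enumerate the pairs (Γ, S), where Γ is trivial or given by some c₀ ∈ Tr(T⁺), and S is a finite subset of Tr(T⁺) containing (P₁, 0R1) and (P₀, 0 ≈ 0).

For a finite tree τ, let S[τ] be the graph on its nodes consisting of those atoms η for which (τ, η) is Γ-dominated by a member of S. Then τ ⊆ S[τ] ⊆ cl_T(τ). So (Γ, S) witnesses that T⁺ is covered iff S[τ] satisfies T⁺ for every finite τ. By Lemmas 4–6, some pair does.

We show that, for any Horn clause ψ, it is decidable whether all the graphs S[τ] satisfy ψ.

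Both Γ(τ) and S[τ] are monotone under inclusion of trees with the same root. Each edge of Γ(τ) is already present for a subtree formed by at most two branches. Each atom of S[τ] depends on a number of such edges and nodes that is bounded in terms of S.

Now suppose that an assignment falsifies ψ in S[τ]. Keep only the branches needed for its values and its body atoms. The body remains true and the head remains false. So there is a counterexample with at most L branches, where L is computable from S and ψ.

A tree with at most L branches is described by natural numbers m(a, b), for 1 ≤ a, b ≤ L, giving the last level at which branches a and b agree. The constraints are symmetry and

m(a, c) ≥ min(m(a, b), m(b, c)).

The nodes are the pairs (a, r) with r ≤ m(a, a), where (a, r) and (b, r) are identified if r ≤ m(a, b). Levels, descendants, tallness, columns and congruence modulo a fixed d are all definable in Presburger arithmetic from these parameters. Hence so are Γ(τ) and S[τ]. The existence of a counterexample is therefore expressed by a Presburger sentence, and is decidable.

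We can thus find a pair that covers T⁺, and with it a finite basis of T⁺. For this pair, S[τ] = cl_T(τ). The same test now decides whether some cl_T(τ) falsifies a clause of T with head ⊥. If none does, we already have a basis of T. Otherwise, search for the least h with (P_h, ⊥) ∈ Tr(T) and add this clause. It accounts for all trees of height at least h, and on lower trees Tr(T) and Tr(T⁺) agree. ∎

**Corollary 2.** *Given finite Horn theories T and T′ of one relation, it is decidable whether IK(T) ⊆ IK(T′), and whether K(T) ⊆ K(T′).*

*Proof.* By Corollary 1, it suffices to compute a basis of T and to check that it is contained in Tr(T′). ∎

## 6 Nested Sequent Systems

The *converse* s⁻¹ of a string s reverses it and exchanges ◇ with ◆. By a *grammar* g we mean any set, finite or not, of productions ◇ → s together with their converses ◆ → s⁻¹. Put T_g := {ψ_s | (◇ → s) ∈ g}.

Let N(g) be Lyon's nested system [11, Sect. 6], without the seriality rule and with g as its grammar. Only its two propagation rules depend on g. They can be applied between nodes w and u of a nested sequent iff its tree has an s-walk from w to u for some string s derivable from ◇.

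We use the following result of Simpson [17, Ch. 5 and Sect. 7.2]. For a definite, equality-free Horn theory T, the formulae of IK(T) are exactly those derivable in the labelled calculus that has no relational rules, but whose ◇-right and □-left rules may use any edge in the T-closure of the relational atoms.

**Theorem 4.** *For every grammar g, the formulae derivable in N(g) form the finitely axiomatizable logic IK(T_g). There is a finite grammar g₀ ⊆ g such that N(g₀) and N(g) have exactly the same rule instances. If g is finite, the axioms can be computed from g.*

*Proof.* We claim that the side condition holds for w and u in a tree τ iff wRu holds in the T_g-closure of τ.

For the forward direction, undo the derivation of s one production at a time. Each step replaces a segment of the walk by a single edge of the closure. Conversely, the relation defined by the side condition contains the edges of τ. It also satisfies every ψ_s ∈ T_g, since the strings derivable from ◆ are the converses of those derivable from ◇. This proves the claim.

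Every sequent in a proof of a formula in Simpson's calculus is tree-shaped. By the claim, the change of notation in [11, Sect. 6] turns such proofs into proofs of N(g) and back. So N(g) derives IK(T_g), and Theorems 2 and 3 apply.

Finally, a finite basis of T_g follows from finitely many of the conditions ψ_s. The corresponding productions and their converses form a grammar g₀ whose theory has the same tree clauses as T_g. By Lemma 1 and the claim, the side conditions for g₀ and g agree. ∎

The HSL conditions are the path conditions of the strings ◆ⁿ◇ᵏ. With Remark 1, it follows that every logic of [11] is finitely axiomatizable, even when it is presented by infinitely many HSLs.

**Example 2.** Let g consist of ◇ → ◇◆ and its converse. We use the basis of Example 1 and drop redundant guards. The logic of N(g) is IK extended with

◇⊤ ⊃ ((□p ⊃ p) ∧ (p ⊃ ◇p))

and

(◇(◇⊤ ∧ □p) ⊃ □(◇⊤ ⊃ p)) ∧ (◇(◇⊤ ∧ p) ⊃ □(◇⊤ ⊃ ◇p)).

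These are the axioms T and 5, relativized to worlds that have a successor.

## 7 Infinite Theories and Two Relations

Theorem 2 does not extend to all Horn theories.

**Theorem 5.** *There are continuum many logics IK(T), and continuum many logics K(T), with T a definite, equality-free Horn theory of one relation. In particular, not all of them are finitely axiomatizable.*

*Proof.* For r ≥ 1, build a tree τ_r as follows. Two paths leave the root and share no other node. One has length r + 3. The other has length r and ends in a node w. Give w two children u and v′, and give v′ a child v. Let c_r := (τ_r, uRv).

Clearly τ_r refutes c_r. We claim that it satisfies c_s for all s ≠ r. Suppose that f : τ_s → τ_r refutes c_s. Then f(u) ≠ f(v′), so f(w) has two children. Its level is at least s ≥ 1, so it is the node w of τ_r, and s < r. The root of τ_s, which has height s + 3, is then mapped to a node of height s + 2. This is impossible.

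Distinct sets of the clauses c_r therefore entail distinct sets of tree clauses, and Corollary 1 applies. ∎

Now allow two relations R and Q, each with its own □ and ◇. The base logic has the axioms and rules of IK for each pair. Each edge of a tree carries exactly one of the two relations, and guards and tree axioms use the corresponding modality at that edge. The proofs of Lemma 1, Theorem 1 and Corollary 1 apply unchanged.

A *one-nonterminal unary conjunctive grammar* is a finite set of rules X → α₁ & ⋯ & α_m, where m ≥ 1 and each α_i is a string over {a, X}. For L ⊆ ℕ, define α(L) by reading a as {1}, X as L, concatenation as addition of sets, and the empty string as {0}. The grammar generates the least L such that α₁(L) ∩ ⋯ ∩ α_m(L) ⊆ L for every rule. Jeż and Okhotin [6] proved that it is undecidable whether this set is finite.

**Theorem 6.** *Given a finite, definite, equality-free Horn theory T of two relations, it is undecidable whether IK(T) is finitely axiomatizable. The same holds for K(T).*

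*Proof.* Take such a grammar, generating L. For each rule, put into T a clause with head xQy. Its body contains an atom x′Rx and, for each α_i, a chain from x to y whose inner variables are fresh. A step of the chain from z to z′ consists of:

- the atom zRz′, for a letter a;
- the atoms zQz′ and z″Rz′ with z″ fresh, for a letter X.

If some α_i is empty, we identify x and y.

We claim that the closure adds to a tree exactly the atoms xQy such that x has an incoming R-edge and xRⁿy for some n ∈ L.

All of these atoms are derived, by induction on the generation of n. Conversely, the tree extended with them satisfies T. In a step for X, the atom z″Rz′ prevents zQz′ from being an edge of the tree, since z′ has only one incoming edge. So the chain for α_i gives an R-path from x to y whose length lies in α_i(L). Paths in a tree are unique, so all chains give the same length, which therefore lies in L. This proves the claim.

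If L is finite, the clauses x′Rx ∧ xRⁿy ⊃ xQy for n ∈ L form a finite basis.

Conversely, let S be a finite basis. By the claim, every non-trivial member of S has a head uQv, with an R-path from u to v in its body. Closing under S adds no R-edges. So on a tree consisting of one R-path, it adds Q-edges of bounded span only. By the claim again, L is finite.

The result follows from Corollary 1 and [6]. ∎

For instance, the rules X → a and X → Xa give two Horn clauses whose bimodal logic is not finitely axiomatizable.

## 8 Conclusion

Structural refinement turns HSL axioms into propagation rules. We have shown that, with one accessibility relation, the passage can be reversed for every converse-closed grammar: the resulting calculus always has a finite Hilbert axiomatization. Every finite universal Horn theory of one relation has one as well, classically and intuitionistically, and its axioms are computable.

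Our algorithm comes with no explicit bound on the size of these axioms, and it remains open how large they must be. A second question is which syntactic restrictions on Horn theories of several relations guarantee a finite basis. By Theorem 6, no decidable restriction captures exactly the finite theories that have one.
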